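# Locally designed linear time-invariant observers of an unstable leader with communication delays in digraphs: order Ω(N) is necessary and polynomial order suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how $N$ labelled followers can estimate the state of a linear leader over an unknown, fixed, leader-rooted digraph with communication delays. The observer of Jiang, Liu and Charalambous (2021) needs no global information but excludes exponentially unstable leaders, and its extension to such leaders was left open. First, it is proved that every internally stable linear time-invariant observer that tracks an unstable leader on all such digraphs has order $\Omega(N)$ per follower, if its gains depend on the graph only through neighborhoods of bounded radius. This holds for any single known positive delay, so no such observer has an order independent of $N$. Second, an observer with $O(N^{14})$ copies of the leader model is constructed by a probabilistic argument. It tracks any linear leader at any prescribed rate under all bounded heterogeneous time-varying delays known to the receivers. Each follower uses only $N$, its own label and the labels of its in-neighbors. Third, observers with the same structure and information need exponentially many copies for an unstable leader if their weights are convex. The construction uses signed weights. It settles the growth of the order up to the exponent and is not proposed as a practical design.

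## 1. Introduction

A standard approach to consensus tracking in multi-agent systems lets every follower run a distributed observer of the leader and then track its own estimate (Su & Huang, 2012). The approach is most useful when a follower can choose its gains without knowing the network.

Communication delays make this harder. Lu and Liu (2017) treated delays for leaders without exponentially growing modes. For the same leaders, Jiang, Liu and Charalambous (2021) handled heterogeneous time-varying communication and input delays together. Their observer has the order of the leader and works on every leader-rooted digraph without global information. They list leaders with eigenvalues in the open right half-plane as a direction for future work.

Unstable dynamics can be observed when the design uses the graph (Wang & Morse, 2018; Mitra & Sundaram, 2018). Wang, Fullmer, Liu and Morse (2019) show by example that transmission delays then need not limit the convergence rate, and they ask for less centralized designs. Fang, Diagne and Zhu (2026) compensate constant delays exactly on known acyclic graphs in discrete time. Linear finite-time consensus schemes also use coefficients derived from the whole graph (Sundaram & Hadjicostis, 2007; Hendrickx, Shi & Johansson, 2015). Without knowledge of the graph, fast linear protocols exist for undirected networks (Olshevsky, 2014). For digraphs there are fast nonlinear rules that compare values or their ages (Charron-Bost, Függer & Nowak, 2015; Mitra, Richards, Bagchi & Sundaram, 2022).

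The closest impossibility results fix the structure of the protocol. They concern identical static couplings (Tuna, 2009), one scalar state per agent (Olshevsky & Tsitsiklis, 2010), or relative feedback with gains independent of the network size (Tegling, Bamieh & Sandberg, 2023). They leave open what additional states, signed weights and agent-dependent gains can achieve. This paper allows all three. Its contributions, all for fixed digraphs and labelled followers, are as follows.

- **A lower bound (Theorem 2).** Let the leader grow at rate $\alpha>0$ and let every link have delay $\tau>0$. Consider an internally stable linear time-invariant observer whose gains depend on the graph only through each follower's in-neighbor set. If it works on all rooted digraphs with $N$ followers, its order is at least
$$\min\Big\{N-1,\ \frac{\alpha\tau N-\ln(128N^4)}{\alpha\tau+\ln 2}\Big\}.$$
The theorem also covers larger neighborhoods, and marginally stable leaders with a prescribed convergence rate.
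- **A construction (Theorem 1).** With the same information and knowledge of $N$, polynomial order suffices for every leader, every rate and all bounded known delays. It rests on a linear iteration with four registers per follower that reaches the leader's value exactly, in polynomially many steps, on every rooted digraph.
- **A separation (Theorem 3).** If the construction is restricted to convex weights, like those of Jiang et al. (2021), an unstable leader and a positive delay force exponential order.

## 2. Preliminaries and problem formulation

**Notation.** Write $\mathbf I_a^b=\{a,\dots,b\}$. The adjugate of a matrix is denoted by $\operatorname{adj}$. Inequalities between vectors are componentwise. A matrix is Metzler if its off-diagonal entries are nonnegative. For $y\in\{0,1\}^k$, $|y|$ is the number of ones.

**Graph theory.** The leader has label $0$ and the followers have labels $1,\dots,N$, where $N\ge2$. Follower $i$ *listens to* its in-neighbor set $\mathcal N_i\subseteq\mathbf I_0^N\setminus\{i\}$, and the leader listens to nobody. Put $a_{ij}=1$ if $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise. Paths follow the direction of information. A *component* is a strongly connected component of followers.

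Two followers are *$r$-close* if they are joined by at most $r$ follower-to-follower edges, with directions ignored. The *$r$-view* of $i$ consists of the label $i$ and the pairs $(u,\mathcal N_u)$ for all $u$ that are $r$-close to $i$. In particular, the $0$-view is $(i,\mathcal N_i)$.

**System model.** The leader is $x_0(t)=e^{At}x_0(0)\in\mathbb R^n$, $t\in\mathbb R$. Let $\alpha$ be the largest real part of an eigenvalue of $A$. Fix $\lambda$ and $\mathbf v\neq0$ with $A\mathbf v=\lambda\mathbf v$ and $\operatorname{Re}\lambda=\alpha$.

**Assumption 1.** The graph is fixed and *rooted*: every follower can be reached from the leader.

**Assumption 2.** The delay $\tau_{ij}(t)\ge0$ from $j$ to $i$ is measurable and bounded, and follower $i$ knows its current value.

The general lower bound needs only the case $\tau_{ij}\equiv\tau>0$. It applies to all observers
$$\dot z_i(t)=F_iz_i(t)+E_iz_i(t-\tau)+\sum_{j\in\mathcal N_i}G_{ij}z_j(t-\tau),\qquad \xi_i=H_iz_i,\tag{1}$$
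where $z_i\in\mathbb R^\nu$ for $i\ge1$ and $z_0=x_0$. The number $\nu$ is the *order*. A design has *radius $r$* if the gains of follower $i$ depend on the graph only through its $r$-view. They may depend in any way on $A$, $N$, $\tau$ and the required rate.

The construction uses $m$ copies $z_{i1},\dots,z_{im}\in\mathbb R^n$ of the leader model:
$$\dot z_{iq}=Az_{iq}+\epsilon_i\Big[\sum_{j\in\mathcal N_i\cup\{i\}}\sum_p c^{ij}_{qp}\,e^{A\tau_{ij}(t)}z_{jp}(t-\tau_{ij}(t))-z_{iq}\Big].\tag{2}$$
Here $\epsilon_i>0$, $\tau_{ii}=0$, the leader has the single copy $z_{01}=x_0$, and $\xi_i$ is one designated copy. For a common constant delay, (2) is a case of (1) with $\nu=mn$.

The weights are *convex* if $c^{ij}_{qp}\ge0$ and $\sum_{j,p}c^{ij}_{qp}=1$ for all $i,q$. The observer of Jiang et al. (2021) is the convex case $m=1$, $\epsilon_i=\epsilon|\mathcal N_i|$, $c^{ij}_{11}=a_{ij}/|\mathcal N_i|$.

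An observer *tracks at rate $\delta\ge0$* on a graph if, for all continuous initial functions and all followers $i$:

- (a) $e^{\delta t}z_i(t)\to0$ when $x_0\equiv0$;
- (b) $e^{\delta t}(\xi_i(t)-x_0(t))\to0$ for every leader trajectory.

For $\delta=0$, these are internal stability and asymptotic tracking. Put $\beta=\alpha+\delta$.

**Problem 1.** For designs that must track at rate $\delta$ on every rooted graph with $N$ followers:

- I: find an observer of radius zero for arbitrary $A$ and all delays satisfying Assumption 2;
- II: bound from below the order of every observer (1);
- III: bound from below the number of copies in (2) when the weights are convex.

## 3. Delay-independent observer

A follower would like to copy an in-neighbor that is closer to the leader, but its $0$-view does not identify one. It can, however, send a signal around the cycles of the graph. The signal returns multiplied by a number of closed walks. Suitable products of these multipliers equal exactly $0$ or $1$, so the network can act as a switch although all gains are fixed in advance.

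### 3.1. Detecting closed walks

A *test* is a tuple $\theta=(i,j,w,\ell)$, where $i\ne j$ are followers, $w\in\mathbf I_0^N$ and $\ell\in\mathbf I_0^{N-2}$. A *$\theta$-tour* is a sequence of followers $(v_0,\dots,v_{N+\ell})$ such that $v_{k-1}\in\mathcal N_{v_k}\cup\{v_k\}$ for all $k\ge1$, and
$$v_0=i,\qquad w\in\mathcal N_{v_{N-1}},\qquad v_{N+\ell-1}=j,\qquad v_{N+\ell}=i.\tag{3}$$
The test *passes* if a $\theta$-tour exists.

Let $\mathcal C$ be the component of $i$. Let $\mathcal C_\ell(w)$ be the set of nodes of $\mathcal C$ that can be reached in at most $\ell$ edges from $\{v\in\mathcal C:w\in\mathcal N_v\}$. A tour stays in $\mathcal C$ and may wait at a node. Every node of $\mathcal C$ can be reached from $i$ in at most $N-1$ edges. Hence
$$(i,j,w,\ell)\text{ passes}\iff j\in\mathcal N_i\cap\mathcal C_\ell(w).\tag{4}$$

A *table* is a map $\omega:\mathbf I_1^{2N}\times\mathbf I_1^N\to\mathbf I_1^{4N^2}$. It gives a tour the *cost* $\sum_{k=1}^{N+\ell}\omega(k,v_k)$, which lies in $\mathbf I_1^R$ with $R=8N^3$. Let $n_b(\theta,\omega)$ be the number of $\theta$-tours of cost $b$.

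**Lemma 1.** There are tables $\omega_1,\dots,\omega_M$, with $M=2N^2$ and depending only on $N$, such that for every graph and every test
$$\Pi_\theta:=\prod_{a=1}^M\prod_{b=1}^R\big(1-n_b(\theta,\omega_a)\big)=\begin{cases}0&\text{if }\theta\text{ passes},\\ 1&\text{otherwise.}\end{cases}\tag{5}$$

**Proof.** See Appendix A.

**Remark 1.** Lemma 1 adapts a known device from complexity theory. It combines the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) with products of path counts, in the manner of Allender, Reinhardt and Zhou (1999); see also Reinhardt and Allender (2000). The additional difficulty here is that a follower can probe only walks that return to it, and only by linear operations.

### 3.2. An exact linear iteration

In a *local linear program*, each follower holds scalar registers and the leader holds a constant $\mathsf x_0$. In one step, all followers simultaneously replace each register by a linear combination of their own and their in-neighbors' registers. The coefficients of follower $i$ depend only on $N$, the step number and $(i,\mathcal N_i)$.

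**Lemma 2.** There is a local linear program with four registers $\mathsf x_i,\mathsf u_i,\mathsf s_i,\mathsf e_i$ per follower and $S=O(N^{14})$ steps that ends with $\mathsf x_i=\mathsf x_0$ for all $i$, on every rooted graph and from all initial values.

**Proof.** Registers that are not mentioned in a step keep their values.

*Step 1: multiplication by $1-n_b$.* Fix a test $\theta=(i,j,w,\ell)$, a table $\omega$ and a real number $\gamma$. Set $\mathsf e_i\leftarrow\mathsf u_i$, and $\mathsf e_v\leftarrow0$ for $v\ne i$. For $k=1,\dots,N+\ell$, every follower $v$ performs
$$\mathsf e_v\leftarrow\chi_k(v)\,\gamma^{\omega(k,v)}\Big(\mathsf e_v+\sum_{v'\in\mathcal N_v\setminus\{0\}}\mathsf e_{v'}\Big).$$
Here $\chi_k(v)=0$ if the choice $v_k=v$ violates (3), and $\chi_k(v)=1$ otherwise. This coefficient depends on the graph only through $\mathcal N_v$. Expanding the recursion gives
$$\mathsf e_i=P(\gamma)\,\mathsf u_i,\qquad P(\gamma)=\sum_{b=1}^Rn_b(\theta,\omega)\gamma^b.$$

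The matrix $[\gamma^b]_{\gamma,b\in\mathbf I_1^R}$ is invertible. Thus $n_b=\sum_{\gamma=1}^R\mu_{b\gamma}P(\gamma)$, with constants $\mu_{b\gamma}$ that do not depend on the graph. Set $\mathsf s_i\leftarrow0$. For each $\gamma\in\mathbf I_1^R$, run the procedure above and add $\mu_{b\gamma}\mathsf e_i$ to $\mathsf s_i$. Finally set $\mathsf u_i\leftarrow\mathsf u_i-\mathsf s_i$. This multiplies $\mathsf u_i$ by $1-n_b(\theta,\omega)$ in $O(NR)$ steps.

*Step 2: conditional copy.* Repeating Step 1 for all factors of (5) multiplies $\mathsf u_i$ by $\Pi_\theta$ in $O(MNR^2)=O(N^9)$ steps. Now execute, in this order,
$$\mathsf u_i\leftarrow a_{ij}(\mathsf x_i-\mathsf x_j),\qquad \mathsf x_i\leftarrow\mathsf x_i-\mathsf u_i,\qquad \mathsf u_i\leftarrow\Pi_\theta\mathsf u_i,\qquad \mathsf x_i\leftarrow\mathsf x_i+\mathsf u_i.\tag{6}$$
If $\theta$ passes, then $a_{ij}=1$ and $\Pi_\theta=0$, so (6) copies $\mathsf x_j$ into $\mathsf x_i$. Otherwise it restores $\mathsf x_i$. No other $\mathsf x$-register changes. From now on (6) is regarded as one operation.

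*Step 3: the schedule.* *Phase $w$* starts with every follower that listens to $w$ copying $\mathsf x_w$ into its own $\mathsf x$-register. Rounds $\ell=0,\dots,N-2$ follow. Round $\ell$ executes (6) for the tests $(i,j,w,\ell)$, one ordered pair $(i,j)$ at a time. A *sweep* consists of phases $0,\dots,N$, and the program consists of $N$ sweeps. It uses $O(N^5)$ conditional copies, hence $O(N^{14})$ steps.

*Step 4: correctness.* Call a node *correct* if its $\mathsf x$-register equals $\mathsf x_0$. Every operation copies from an in-neighbor or does nothing. Therefore a set of correct nodes that contains all in-neighbors of its members stays correct.

Order the components so that edges between them go forward. We show by induction that the first $k$ components are correct from the end of sweep $k$ onward. Let $\mathcal C$ be the $k$th component. Since the graph is rooted, some node of $\mathcal C$ listens to a node $w\notin\mathcal C$. This $w$ is the leader or lies in an earlier component, so it is correct throughout sweep $k$.

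After the first operation of phase $w$ in that sweep, $\mathcal C_0(w)$ is correct. Suppose that $\mathcal C_\ell(w)$ is correct at the start of round $\ell$. By (4), nodes of $\mathcal C$ copy only from $\mathcal C_\ell(w)$ during this round, so they receive only correct values. Also by (4), every node of $\mathcal C_{\ell+1}(w)\setminus\mathcal C_\ell(w)$ copies at least once. Hence $\mathcal C_{\ell+1}(w)$ is correct after the round. At the end of the phase, $\mathcal C_{N-1}(w)=\mathcal C$ is correct. Together with the leader and the earlier components, it stays correct. There are at most $N$ components, which completes the proof. ∎

## 4. Stability analysis

This section turns Lemma 2 into an observer and meets objective I.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $A$ be arbitrary, and let $S=O(N^{14})$ be as in Lemma 2.

1. There are weights $c^{ij}_{qp}$ with $m=4S$, depending only on $N$ and $(i,\mathcal N_i)$, such that (2) tracks at rate $\delta$ whenever $\epsilon_i=\epsilon>\max\{0,\alpha+\delta\}$ for all $i$. No bound on the delays is used in the design.
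2. Suppose also that the followers share a clock and know a number $h>\sup_{i,j,t}\tau_{ij}(t)$. Then there is a linear sampled-data observer of radius zero and order $4n$, with periodically varying weights, such that $\xi_i(t)=x_0(t)$ for all $t\ge Sh$.

**Proof.** For part 1, give follower $i$ one copy for each pair of a step in $\mathbf I_1^S$ and a register. Its weights are the coefficients of that step, applied to the copies of the preceding step and to the leader. In the first step, terms involving follower registers are omitted, which corresponds to zero initial values. Let $\xi_i$ be the copy of $\mathsf x_i$ at step $S$.

Let $\bar z_{iq}\in\mathbb R$ be the corresponding register value when the program runs from zero initial values with $\mathsf x_0=1$. Put $\bar z_{01}=1$. Then $\bar z_{iq}=\sum_{j,p}c^{ij}_{qp}\bar z_{jp}$. Since $e^{A\tau_{ij}}x_0(t-\tau_{ij})=x_0(t)$, the errors $\tilde z_{iq}=z_{iq}-\bar z_{iq}x_0$ satisfy
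$$\dot{\tilde z}_{iq}=(A-\epsilon I)\tilde z_{iq}+\epsilon\sum_{j\ne0}\sum_pc^{ij}_{qp}\,e^{A\tau_{ij}(t)}\tilde z_{jp}(t-\tau_{ij}(t)).\tag{7}$$
The sum contains only copies of the preceding step, and it is empty for the first step.

Choose $\delta<\delta'<\epsilon-\alpha$. If the errors of one step are $O(e^{-\delta't})$, then so is the forcing term of the next step, because the delays are bounded. Variation of constants gives the same estimate for the errors of that step. By induction, all errors are $O(e^{-\delta't})$, which gives (a). By Lemma 2, $\bar z_{iq}=1$ for the designated copy, which gives (b).

For part 2, give each follower one copy per register, and let $\dot z=Az$ between sampling times. At time $kh$, execute step $k$, replacing an in-neighbor's register by $e^{A\tau_{ij}(kh)}z_{jp}(kh-\tau_{ij}(kh))$. If the delay is zero, use the value just before the update. Since $\tau_{ij}(kh)<h$, this quantity equals $z_{jp}(kh^-)$. Thus each coordinate of $e^{-At}z$ runs the program, with the corresponding coordinate of $x_0(0)$ as the leader's value. Lemma 2 gives $\xi_i(Sh)=x_0(Sh)$. Once all nodes are correct, no step changes an $\mathsf x$-register, as (6) shows. The program can therefore be repeated periodically. ∎

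Input delays can now be treated by the decoupling argument of Jiang et al. (2021). Consider followers
$$\dot x_i=Ax_i+Bu_i(t-\tau_{u_i}(t))+d_i,\qquad 0\le\tau_{u_i}\le\bar\tau.$$
Suppose that $K$ makes $\dot\zeta=A\zeta+BK\zeta(t-\tau_{u_i}(t))+\varpi$ exponentially input-to-state stable. That is, for some $C,\gamma>0$ and all $t\ge t_0\ge0$,
$$\|\zeta(t)\|\le Ce^{-\gamma(t-t_0)}\sup_{[t_0-\bar\tau,t_0]}\|\zeta\|+C\operatorname*{ess\,sup}_{[t_0,t]}\|\varpi\|.\tag{8}$$

**Corollary 1.** Under Assumptions 1 and 2 and condition (8), let $u_i=K(x_i-\xi_i)$, with $\xi_i$ from part 1 of Theorem 1 for some $\delta>0$. Then $x_i-x_0$ is bounded if $d_i$ is bounded, and decays exponentially if $d_i=0$. No further condition on the spectrum of $A$ is needed.

**Proof.** The error $\zeta=x_i-x_0$ solves the equation above with $\varpi(t)=d_i(t)-BK(\xi_i-x_0)(t-\tau_{u_i}(t))$. Use (8) with $t_0=0$ for boundedness, and then with $t_0=t/2$ for decay. ∎

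## 5. Observer size analysis

This section addresses objectives II and III. All links have the same constant delay $\tau>0$, and $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s>-\delta\}$.

### 5.1. Arbitrary gains

The proof plays two facts against each other. Exact tracking forces an algebraic identity among the return differences of a family of graphs. Stability forces each of these return differences to be very close to $1$ when all cycles are long. The second fact is the following lemma, whose conclusion does not involve the size of the gains.

**Lemma 3.** Let $p$ and $q$ be polynomials in $s$ and $e^{-s\tau}$, of degree at most $d$ in each variable, with no zeros in $\mathbb H$. Suppose that $D=q/p$ satisfies $|D(s)-1|\le Ce^{-T\operatorname{Re}s}$ whenever $\operatorname{Re}s$ is sufficiently large, for some $C,T>0$. Let $\lambda\in\mathbb H$, and put
$$\kappa=(2d+1)^2,\qquad\eta=e^{-(\operatorname{Re}\lambda+\delta)T}.$$
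If $\eta\le1/(8\kappa)$, then $|D(\lambda)-1|\le16\kappa\eta$.

**Proof.** See Appendix B.

**Theorem 2.** Let $\beta=\alpha+\delta>0$ and $\tau>0$. If a design (1) of order $\nu$ and radius $r$ tracks at rate $\delta$ on every rooted graph with $N$ followers, then
$$\nu\ \ge\ \min\Big\{\frac N{2r+1}-1,\ \ \frac{\beta\tau N-\ln(128N^4)}{(2r+1)\beta\tau+\ln2}\Big\}.\tag{9}$$
If, in addition, $r=0$ and $2\beta\tau\ge N\ln2+\ln(128N^4)$, then $\nu\ge N-1$.

**Proof.** Put $\varrho=2r+1$ and $\ell=N-\varrho(\nu+1)$. If $\ell\le0$, both claims hold. Assume $\ell\ge1$, so that $\nu\le N-2$.

*Step 1: the graphs.* Take a *stem* $1\to2\to\dots\to\ell$, and call follower $1$ the *hub*. Add $\nu+1$ disjoint *branches*, each a directed path of $\varrho$ further followers. The first node of each branch listens to $\ell$, and the hub listens to the last node of every branch. The middle node of a branch is its *switch*.

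For $y\in\{0,1\}^{\nu+1}$, obtain the graph $\mathcal G_y$ by letting switch $k$ listen to the leader, instead of its predecessor, whenever $y_k=1$. Then $\mathcal G_y$ is rooted exactly when $y\neq0$. Every directed cycle passes through the hub and has total delay
$$T=(\ell+\varrho)\tau=(N-\varrho\nu)\tau.$$

In no $\mathcal G_y$ is switch $k$ $r$-close to a follower outside branch $k$. Hence the gains on the stem do not depend on $y$, and the gains on branch $k$ depend only on $y_k$.

*Step 2: each follower is stable by itself.* Put $\Delta_i(s)=sI-F_i-e^{-s\tau}E_i$. The characteristic function of the network is
$$q(s)=\det\big(\operatorname{diag}(\Delta_i(s))-e^{-s\tau}[G_{ij}]_{i,j\ge1}\big),$$
where $G_{ij}=0$ for $j\notin\mathcal N_i$. On a rooted graph, $q$ has no zero in $\mathbb H$, since a zero would give an exponential solution violating (a). On an acyclic graph, $q=\prod_i\det\Delta_i$. So $\Delta_i$ is invertible on $\mathbb H$ whenever the view of $i$ occurs in some rooted acyclic graph.

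This applies to every follower $i$ of every $\mathcal G_y$. If $i$ is on the stem or on a branch with $y_k=1$, use $\mathcal G_{(1,\dots,1)}$. Otherwise $i$ is on a branch with $y_k=0$. Set all other bits to $1$, which preserves the view of $i$. The follower graph now consists of one cycle, of length $\ell+\varrho\ge2r+2$, with paths attached. Some node $u$ of the cycle is therefore not $r$-close to $i$. Replacing $\mathcal N_u$ by $\{0\}$ again preserves the view of $i$. The resulting graph is acyclic and every follower has an in-neighbor, so it is rooted.

*Step 3: the return difference at the hub.* The edge from $j$ to $i$ has the transfer matrix $W_{ij}=e^{-s\tau}\Delta_i^{-1}G_{ij}$, which is holomorphic on $\mathbb H$. Let $Q_k$ be the product of these matrices from the hub back to the hub through branch $k$, when $y_k=0$. Let $f_k$ be their product from the leader through switch $k$ to the hub, when $y_k=1$. By Step 1, $Q_k$ and $f_k$ do not depend on the other bits. Define
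$$\Lambda_y=\sum_k(1-y_k)Q_k,\qquad D_y=\det(I_\nu-\Lambda_y).$$

Deleting the hub leaves an acyclic graph. The corresponding block of $I-[W_{ij}]_{i,j\ge1}$ therefore has determinant $1$, and its Schur complement is $I-\Lambda_y$. Thus
$$D_y=q\Big/\prod_i\det\Delta_i,$$
with all terms taken on $\mathcal G_y$. The numerator and denominator have degree at most $N\nu$ in each of $s$ and $e^{-s\tau}$. For $y\ne0$, neither vanishes in $\mathbb H$. For large $\operatorname{Re}s$ the matrices $\Delta_i^{-1}$ are uniformly bounded, so $D_y-1=O(e^{-T\operatorname{Re}s})$.

Lemma 3 therefore applies to every $D_y$ with $y\neq0$, at the leader's eigenvalue $\lambda$, with
$$\eta=e^{-\beta T},\qquad\kappa=(2N\nu+1)^2\le4N^4.$$

*Step 4: the identity forced by tracking.* By linearity, complex trajectories may be used. Let $y\ne0$ and $x_0=e^{\lambda t}\mathbf v$. Since $q(\lambda)\ne0$, the network has a solution $z_i=e^{\lambda t}Z_i$, and
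$$Z_1=(I-\Lambda_y(\lambda))^{-1}\sum_ky_kf_k(\lambda)\mathbf v.$$
As $\beta>0$, condition (b) requires $H_1Z_1=\mathbf v$. Hence the vector
$$\Psi(y)=H_1\operatorname{adj}(I-\Lambda_y(\lambda))\sum_ky_kf_k(\lambda)\mathbf v-D_y(\lambda)\mathbf v$$
vanishes at every nonzero $y\in\{0,1\}^{\nu+1}$.

Both $\Psi(y)$ and $D_y(\lambda)$ are polynomials in $y$ of degree at most $\nu$. Any such polynomial $\Phi$ satisfies
$$\sum_{y\in\{0,1\}^{\nu+1}}(-1)^{|y|}\Phi(y)=0,$$
because each of its monomials omits a variable. Taking $\Phi=\Psi$ gives $\Psi(0)=0$, that is, $D_0(\lambda)=0$. Taking $\Phi(y)=D_y(\lambda)-1$ then gives
$$\sum_{y\ne0}(-1)^{|y|}\big(D_y(\lambda)-1\big)=1.\tag{10}$$

*Step 5: conclusion.* Suppose that $\eta\le2^{-\nu}/(128N^4)$. Then $\eta\le2^{-\nu-5}/\kappa$, and Lemma 3 bounds each term of (10) in modulus by $2^{-\nu-1}$. There are only $2^{\nu+1}-1$ terms, which is a contradiction. Therefore
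$$\beta\tau(N-\varrho\nu)<\nu\ln2+\ln(128N^4),\tag{11}$$
and (9) follows. If $r=0$, then (11) and $\nu\le N-2$ imply $2\beta\tau<N\ln2+\ln(128N^4)$. This proves the last claim. ∎

Step 4 uses the familiar argument that the Boolean OR has full degree as a polynomial; see Nisan and Szegedy (1994) for background.

**Remark 2.** For fixed $\nu$ and $r$, (11) gives $(\alpha+\delta)\tau=O(\ln N/N)$. If the same order is to serve all network sizes, then $\alpha+\delta\le0$. Thus the spectral assumption of Jiang et al. (2021) is necessary for the whole class (1) of bounded order and radius. When $\alpha=0$, no member of this class has a positive rate independent of $N$. Theorem 2 also covers complete linear consensus controllers whose closed loop has the form (1) at zero input delay. One includes the plant state in $z_i$ and takes $H_iz_i=x_i$.

**Remark 3.** The main hypotheses cannot be dropped. Without delay, order $n$ suffices: the grounded Laplacians of the finitely many rooted graphs have spectra in the open right half-plane, so one large gain depending on $N$ serves them all. With a known graph, order $n$ suffices: each follower uses (2) to copy its parent in a spanning tree, and (7) applies. A nonlinear protocol can find such a tree by counting hops. With periodic weights, order $4n$ suffices by part 2 of Theorem 1.

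### 5.2. Convex weights

The next proof uses a labelled version of the standard digraph on which a random walk needs exponential time.

**Theorem 3.** Let $N\ge3$ and $L=\lfloor(N-1)/2\rfloor$.

1. Let $\beta>0$ and $\tau>0$. If a design (2) of radius zero with convex weights tracks at rate $\delta$ on every rooted graph with $N$ followers, then $m\ge(1-e^{-2\beta\tau})2^L$.
2. If a local linear program with $m$ registers per follower and $S$ steps has the property in Lemma 2 and uses only convex combinations, then $mS\ge2^L$.

**Proof.** Use a hub and $2L$ followers $(k,b)$, where $k\in\mathbf I_1^L$ is the level and $b\in\{0,1\}$. A remaining follower, if there is one, listens to the leader. In the graph $\mathcal G_*$, the hub listens to both nodes of level $1$. Each node of level $k<L$ listens to both nodes of level $k+1$, and each node of level $L$ listens to the leader.

For $\sigma\in\{0,1\}^L$, form $\mathcal G^\sigma$ by making each node $(k,1-\sigma_k)$ listen only to the hub. Call these nodes *decoys*. Each $\mathcal G^\sigma$ is rooted.

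For part 1, read $c^{ij}_{qp}$ as the probability of a transition from copy $(i,q)$ to copy $(j,p)$, with the leader absorbing. Let $p_q(\sigma)$ be the probability on $\mathcal G^\sigma$ of going from hub copy $q$ to the leader without visiting a decoy. Such a trajectory visits only the hub and $(1,\sigma_1),\dots,(L,\sigma_L)$ before absorption. These followers have the same weights in $\mathcal G^\sigma$ and $\mathcal G_*$. On $\mathcal G_*$, the corresponding events are disjoint for different $\sigma$. Hence
$$\sum_\sigma p_q(\sigma)\le1\qquad\text{for every }q.\tag{12}$$

Fix $\sigma$. Write the transition matrix among follower copies as $C_0+C_1$, where $C_0$ contains the transitions within one follower. Let $\mathcal E$ be the diagonal matrix with entry $\epsilon_i$ at each copy of follower $i$. Consider the Metzler matrix
$$\mathcal M(b)=bI+\mathcal E(C_0+e^{b\tau}C_1-I).$$
Its spectral abscissa is an eigenvalue and is continuous in $b$. It is nonpositive at $b=0$, where the row sums are nonpositive. If it were nonnegative at $b=\beta$, there would be $b\in[0,\beta]$ and $u\neq0$ with $\mathcal M(b)u=0$. Then $z=e^{(\lambda-b)t}u\otimes\mathbf v$ would solve (2) with $x_0=0$, contradicting (a).

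So $\mathcal M(\beta)$ is Metzler and Hurwitz, and there is $\phi>0$ with $\mathcal M(\beta)\phi<0$. In particular,
$$(C_0+e^{\beta\tau}C_1)\phi<\phi.\tag{13}$$
It follows that $C_0+C_1$ has spectral radius less than $1$, so the chain $X_t$ is absorbed almost surely. Put $\phi=0$ at the leader, and let $J_t$ count the transitions between different followers up to time $t$. By (13), $e^{\beta\tau J_t}\phi(X_t)$ is a nonnegative supermartingale.

Start at the hub copy $q$ with the smallest value $\phi_*$ of $\phi$. With probability $1-p_q(\sigma)$, the chain visits a decoy and then returns to the hub, with $J_t\ge2$. Optional stopping at that return gives
$$\phi_*\ge(1-p_q(\sigma))e^{2\beta\tau}\phi_*.$$
Hence $\sum_qp_q(\sigma)\ge1-e^{-2\beta\tau}$. Summing over $\sigma$ and using (12) proves part 1.

For part 2, run the analogous chain backward through the steps, starting from the hub's final $\mathsf x$-register. With zero initial values and $\mathsf x_0=1$, the final value is the absorption probability, which must therefore be $1$. Let $p_{tq}(\sigma)$ be the probability of absorption without a decoy, starting from hub register $q$ at step $t\in\mathbf I_1^S$. An absorbed trajectory meets no decoy after its last visit to the hub, so $1\le\sum_{t,q}p_{tq}(\sigma)$. The proof of (12) gives $\sum_\sigma p_{tq}(\sigma)\le1$. Summing over $\sigma$ yields $2^L\le mS$. ∎

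## 6. Examples

Both examples use the scalar leader $A=\alpha>0$.

**Example 1.** Let $\mathcal N_1=\{0,2\}$ and $\mathcal N_2=\{1\}$. With $b=\alpha-s$, the observer of Jiang et al. (2021) has the characteristic function
$$(2\epsilon-b)(\epsilon-b)-\epsilon^2e^{2b\tau}.$$
It is positive at $b=0$. If $2\alpha\tau\ge\ln2$, it is negative at $b=\min\{\alpha,\epsilon\}$. There is then a root $s>0$ for every $\epsilon>0$. Thus raising the gain fails already with two followers.

**Example 2.** Let $N\ge3$, $r=0$ and $\nu=N-2$. The graphs in the proof of Theorem 2 then consist of a hub and $N-1$ switches. Each switch listens either to the leader or to the hub. For large delays, the proof rules out order $N-2$ using only the rooted $\mathcal G_y$ and variants in which the hub listens only to the leader. Order $N-1$ suffices on all these graphs.

To see this, use (2) and say that one copy *reads* another if that weight is $1$ and its other weights are $0$.

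- A follower that listens to the leader lets all its copies read the leader.
- Otherwise, hub copy $k$ reads copy $1$ of switch $k$.
- If switch $k$ listens to the hub, its copy $1$ reads hub copy $k-1$, or nothing when $k=1$. Its other copies read hub copy $N-1$.

Every follower outputs copy $N-1$. The dependencies among copies are acyclic, and on $\mathcal G_y$ hub copy $k$ has the value $\bar z_{1k}=\max(y_1,\dots,y_k)$. The argument following (7) gives tracking for all bounded delays when $\epsilon>\alpha+\delta$. So the threshold $N-1$ is exact for this family at large delays.

## 7. Conclusions and future directions

For an unstable leader and a positive communication delay, consider the least order of an internally stable linear time-invariant observer of radius zero that works on all fixed rooted digraphs with $N$ labelled followers. This order lies between $\Omega(N)$ and $O(nN^{14})$. In particular, the observer of Jiang et al. (2021) has no extension to unstable leaders in the class (1) with bounded order and radius. Adding copies with convex weights does not achieve polynomial order, whereas signed weights do.

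The exact exponent remains open. The tables of Lemma 1 are obtained at random, and no explicit choice is given here. The construction relies on cancellations, and nothing is claimed about the size of its transients or its sensitivity to errors in the weights. It would be useful to know whether polynomial order is compatible with polynomial noise amplification.

## Appendix A. Proof of Lemma 1

The following result is used.

**Lemma 4** (Mulmuley et al., 1987). Let $\mathcal F$ be a nonempty family of subsets of a set with $g$ elements. Give the elements independent costs, uniform on $\mathbf I_1^{2g}$. With probability at least $1/2$, exactly one member of $\mathcal F$ has the minimum total cost.

Fix a graph and a test $\theta$ that passes. Identify each $\theta$-tour with the set $\{(k,v_k):1\le k\le N+\ell\}$. Different tours give different subsets of $\mathbf I_1^{2N}\times\mathbf I_1^N$, which has $2N^2$ elements. By Lemma 4, a uniformly random table $\omega$ has $n_b(\theta,\omega)=1$ for some $b$ with probability at least $1/2$. For $M$ independent tables, $\Pi_\theta\ne0$ therefore has probability at most $2^{-M}$.

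There are $2^{N^2}$ graphs and fewer than $N^4\le2^{N^2}$ tests. For $M=2N^2$, the union bound gives a total failure probability below $1$. Hence one choice of tables has $\Pi_\theta=0$ for all graphs and all tests that pass. If a test does not pass, all counts are zero and $\Pi_\theta=1$. ∎

The same calculation shows that $2N^2+k$ random tables work for all graphs at once with probability at least $1-2^{-k}$.

## Appendix B. Proof of Lemma 3

Since $D$ is holomorphic and has no zeros on the half-plane $\mathbb H$, it has a holomorphic logarithm $g$. Choose the branch that agrees with the principal logarithm for large $\operatorname{Re}s$. There, $g(s)=O(e^{-T\operatorname{Re}s})$ uniformly in $\operatorname{Im}s$.

We first bound the phase. Fix $t\in\mathbb R$ and let $s=x+\mathrm it$. Then
$$|p(s)|^2\operatorname{Re}D(s)=\operatorname{Re}\big(q(s)\overline{p(s)}\big)=\sum_{k=0}^{2d}r_k(x)e^{-k\tau x},$$
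where the $r_k$ are real polynomials of degree at most $2d$. This function is not identically zero, since $D\to1$ as $x\to\infty$.

A nonzero sum $\sum_kr_k(x)e^{a_kx}$, with distinct real $a_k$ and real polynomials $r_k$ of degrees at most $d_k$, has at most $\sum_k(d_k+1)-1$ real zeros (Pólya & Szegő, 1976, Part V, Problem 75). Hence $\operatorname{Re}D$ has at most $\kappa-1$ zeros on each horizontal half-line in $\mathbb H$.

Suppose that $|\operatorname{Im}g(s)|\ge\pi\kappa$ at some point. On the horizontal ray from $s$ to $+\infty$, $\operatorname{Im}g$ tends to zero. It therefore passes through $\kappa$ different odd multiples of $\pi/2$, and each gives a zero of $\operatorname{Re}D$. This is impossible, so
$$|\operatorname{Im}g|<\pi\kappa\quad\text{on }\mathbb H.$$

The map $\tanh$ sends the strip $|\operatorname{Im}z|<\pi/4$ conformally onto the unit disc. Thus $f=\tanh(g/(4\kappa))$ satisfies $|f|<1$ on $\mathbb H$, and $f=O(e^{-T\operatorname{Re}s})$ for large $\operatorname{Re}s$. Consequently $f(s)e^{(s+\delta)T}$ is bounded and holomorphic on $\mathbb H$. On the line $\operatorname{Re}s=-\delta+\varepsilon$, its modulus is at most $e^{\varepsilon T}$. The Phragmén–Lindelöf principle extends this bound to the right of the line. Letting $\varepsilon\downarrow0$ gives $|f(\lambda)|\le\eta$.

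Since $\eta\le1/(8\kappa)\le1/2$, the power series of $\operatorname{artanh}$ yields
$$|g(\lambda)|=4\kappa\,|\operatorname{artanh}f(\lambda)|\le8\kappa\eta\le1.$$
Finally, $|D(\lambda)-1|=|e^{g(\lambda)}-1|\le2|g(\lambda)|\le16\kappa\eta$. ∎

## References

Allender, E., Reinhardt, K., & Zhou, S. (1999). Isolation, matching, and counting: Uniform and nonuniform upper bounds. *Journal of Computer and System Sciences*, 59(2), 164–181.

Charron-Bost, B., Függer, M., & Nowak, T. (2015). Amortized averaging algorithms for approximate consensus. arXiv:1512.04222.

Fang, Q., Diagne, M., & Zhu, Y. (2026). When classical predictors fail: An exact network outflow predictor for heterogeneous multi-agent systems with communication delays. arXiv:2512.24735.

Hendrickx, J. M., Shi, G., & Johansson, K. H. (2015). Finite-time consensus using stochastic matrices with positive diagonals. *IEEE Transactions on Automatic Control*, 60(4). arXiv:1302.6668.

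Jiang, W., Liu, K., & Charalambous, T. (2021). Multi-agent consensus with heterogeneous time-varying input and communication delays in digraphs. arXiv:2105.01053.

Lu, M., & Liu, L. (2017). Distributed feedforward approach to cooperative output regulation subject to communication delays and switching networks. *IEEE Transactions on Automatic Control*, 62(4), 1999–2005.

Mitra, A., Richards, J. A., Bagchi, S., & Sundaram, S. (2022). Distributed state estimation over time-varying graphs: Exploiting the age-of-information. *IEEE Transactions on Automatic Control*, 67(12).

Mitra, A., & Sundaram, S. (2018). Distributed observers for LTI systems. *IEEE Transactions on Automatic Control*, 63(11). arXiv:1608.01429.

Mulmuley, K., Vazirani, U. V., & Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 105–113.

Nisan, N., & Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 301–313.

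Olshevsky, A. (2014). Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186.

Olshevsky, A., & Tsitsiklis, J. N. (2010). A lower bound for distributed averaging algorithms. arXiv:1003.5941.

Pólya, G., & Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Reinhardt, K., & Allender, E. (2000). Making nondeterminism unambiguous. *SIAM Journal on Computing*, 29(4), 1118–1131.

Su, Y., & Huang, J. (2012). Cooperative output regulation of linear multi-agent systems. *IEEE Transactions on Automatic Control*, 57(4), 1062–1066.

Sundaram, S., & Hadjicostis, C. N. (2007). Finite-time distributed consensus in graphs with time-invariant topologies. In *Proceedings of the American Control Conference*.

Tegling, E., Bamieh, B., & Sandberg, H. (2023). Scale fragilities in localized consensus dynamics. *Automatica*, 153. arXiv:2203.11708.

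Tuna, S. E. (2009). Conditions for synchronizability in arrays of coupled linear systems. *IEEE Transactions on Automatic Control*, 54(10). arXiv:0811.3530.

Wang, L., Fullmer, D., Liu, F., & Morse, A. S. (2019). Distributed control of linear multi-channel systems. arXiv:1909.11823.

Wang, L., & Morse, A. S. (2018). A distributed observer for a time-invariant linear system. *IEEE Transactions on Automatic Control*, 63(7). arXiv:1609.05800.
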